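# The exact gain from correlated responses in nonparametric regression with functional covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

When several responses are regressed on one functional covariate, the correlation between their errors may help to estimate each of them. We determine its asymptotic value for the minimax mean square error at a point, with Gaussian errors and Hölder exponents $b_1,\dots,b_q\le1$. The covariate is log-concave, and its logarithmic small ball probability is regularly varying with index $-\kappa<0$. There is a sharp threshold, $b^*=(b_1+\kappa)/(1+\kappa)$. If none of $b_2,\dots,b_q$ equals $b^*$, the sample size needed for the first response is proportional to the conditional variance of its error given the errors of the responses with $b_l>b^*$, and the remaining responses bring no gain. For Gaussian covariates we also find the gain at the threshold, under a regularity condition that is automatic for Lipschitz responses. For two Lipschitz responses it is the exponential of a binary Kullback–Leibler divergence. Off the threshold, for Gaussian covariates and a Hilbertian semi-metric, a kernel estimator with two bandwidths and an estimated covariance matrix is fully efficient.

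**Keywords:** Functional regression; Multivariate response; Minimax efficiency; Small ball probabilities; Log-concave measures

## 1 Introduction

An example from food analysis motivates the question. In the Tecator data, the fat, water and protein contents of meat are predicted from a spectrometric curve, and the sample correlation of fat with water is $-0.9881$. Omar and Wang (2017) proposed a kernel estimator whose weights contain the covariance matrix of the responses. Its root mean square prediction error for fat was 2.144, against 2.147 for their multivariate estimator without that matrix. Is so strong a correlation nearly worthless, or does the estimator fail to use it? Their convergence rate does not involve the correlation, so it cannot tell us.

Kernel regression on a functional covariate is developed in Ferraty and Vieu (2006) and Ferraty et al. (2007). Mas (2012), Chagny and Roche (2016) and Meister (2016) obtain minimax rates, which are typically logarithmic. Such rates are unchanged when the sample size is multiplied by a constant, and so they do not reveal the value of a second response.

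In linear regression the matter is classical. Joint estimation brings nothing when all equations have the same regressors (Zellner, 1962), whereas the residuals of a smaller model can reduce the variance in a larger one (Revankar, 1974). Welsh and Yee (2006) and Xiang et al. (2013) study covariance-weighted local smoothers with finite-dimensional covariates, and Ashton and Sollich (2012) study the gain under a Gaussian process prior. I know of no minimax determination of the gain for functional covariates.

In this paper we measure the gain by $G$, the limiting ratio of the sample sizes that separate and joint estimation need for the same pointwise minimax risk. The errors are $N_q(0,V)$, response $l$ has Hölder exponent $b_l\le1$, and the covariate is log-concave with small ball exponent $\kappa>0$. There are three results.

1. **A threshold** (Theorem 3.1). Let $b^*=(b_1+\kappa)/(1+\kappa)$ and $S=\{l\ge2:b_l>b^*\}$. If no $b_l$ with $l\ge2$ equals $b^*$, then
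$$G=\frac{\operatorname{Var}(\varepsilon_1)}{\operatorname{Var}(\varepsilon_1\mid\varepsilon_l,\ l\in S)}.$$
So a response can be strictly smoother than the first, almost perfectly correlated with it, and still useless.

2. **The gain at the threshold** (Theorems 3.1 and 3.6). For Gaussian covariates, under the mild condition (H3) below, $G$ is the value of a variational problem on the real line. For two Lipschitz responses with error correlation $\rho$, let $\beta$ be the ratio of the second Lipschitz constant to the first, each divided by its error standard deviation. Then $G=1$ if $\beta\ge|\rho|$, and otherwise
$$G=\Big(\frac p{\rho^2}\Big)^{p}\Big(\frac{1-p}{1-\rho^2}\Big)^{1-p},\qquad p=\beta|\rho|.$$

3. **A simple efficient estimator** (Theorem 3.7). Off the threshold, for Gaussian covariates and a Hilbertian semi-metric, a combination of Epanechnikov smoothers at two suitable bandwidths attains the whole gain without knowledge of $V$.

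The threshold has a geometric source. Almost all the mass of a small ball of radius $h$ lies in a shell of thickness about $h/D$, where $D$ is of order $h^{-\kappa}$. Across this shell the bias of the first response changes by about $h^{b_1}/D$, while response $l$ can change by about $(h/D)^{b_l}$. These balance at $b_l=b^*$.

The reduction of a minimax problem to a hardest pair of alternatives is due to Donoho (1994). The exponential profile of the shell was used by Mas (2012), and the use of residuals as control variates is the classical idea recalled above. The new work lies in comparing neighbouring shells, since dilating an infinite-dimensional Gaussian measure makes it singular.

Section 2 introduces the model and two estimators. Section 3 contains the theorems and their proofs. Section 4 evaluates the formulae in examples, and Section 5 concludes.

## 2 Model and Estimation

Let $(\mathcal X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed. The covariate has law $\mu$ on a separable Banach space $F$, and the semi-metric is $\|y-y'\|$ for a continuous seminorm. We assume
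$$Y_i=r(\mathcal X_i)+\varepsilon_i\in\mathbb R^q,\qquad \varepsilon_i\sim N_q(0,V)\ \text{independent of }\mathcal X_i,$$
with $V$ positive definite. The operator $r=(r_1,\dots,r_q)$ belongs to
$$\mathcal F=\{r:\ |r_l(y)-r_l(y')|\le L_l\|y-y'\|^{b_l}\ \text{for all }y,y',l\},$$
where $L_l>0$ and $0<b_l\le1$. After passing to the completed quotient space, we may treat $\|\cdot\|$ as the norm of $F$. We write $Q(u)=u^\top V^{-1}u$.

The target is $r_1(x)$ at a fixed $x\in F$. Define
$$R_n=\inf_{\hat r}\sup_{r\in\mathcal F}E(\hat r-r_1(x))^2,\qquad N(\delta)=\min\{n:R_n\le\delta^2\},$$
where the estimator may depend on $\mu$, $V$ and $\mathcal F$. Let $R_n^0$ and $N_0(\delta)$ be the same quantities when only the first response is observed. The gain is
$$G=\lim_{\delta\to0}N_0(\delta)/N(\delta).$$

Both estimators below use a small pilot sample. Let $n_0=\lfloor n^{1/4}\rfloor$, divide the first $n_0^2$ observations into $n_0$ equal blocks, and select from each block the observation nearest to $x$. Let $\tilde r$ and $\widehat V$ be the mean and the sample covariance matrix of the selected responses. All sums below run over the other $n'=n-n_0^2$ observations.

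The first estimator uses a weight function $w:F\to\mathbb R^q$, to be chosen in the proof of Theorem 3.1:
$$\hat r_w=\tilde r_1+\frac1{n'}\sum_i w(\mathcal X_i)^\top(Y_i-\tilde r).\tag{1}$$

The second uses the Epanechnikov smoother
$$\hat r^{\varrho}=\sum_i\omega_i(\varrho)Y_i,\qquad \omega_i(\varrho)=\frac{(\varrho^2-\|\mathcal X_i-x\|^2)_+}{\sum_j(\varrho^2-\|\mathcal X_j-x\|^2)_+},$$
with $0/0=0$. For $S\subset\{2,\dots,q\}$ put
$$\theta=V_{SS}^{-1}V_{S1},\qquad V_{1|S}=V_{11}-V_{1S}\theta,$$
with $V_{1|\emptyset}=V_{11}$. Let $\hat\theta$ be the projection of $\widehat V_{SS}^{-1}\widehat V_{S1}$ on the Euclidean ball of a fixed radius $M>|\theta|$. For bandwidths $t<g$ define
$$\hat r_{t,g}=\hat r_1^{t}-\hat\theta^\top(\hat r_S^{t}-\hat r_S^{g}).\tag{2}$$

## 3 Asymptotic properties

Write $B(x,t)$ for the closed ball, $\phi(t)=\mu(B(x,t))$ and $\psi=-\log\phi$. We use the following hypotheses.

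**(H1)** $\mu$ is log-concave: $\mu((1-\eta)A+\eta A')\ge\mu(A)^{1-\eta}\mu(A')^{\eta}$ for compact $A,A'$ and $0<\eta<1$.

**(H2)** $\phi(t)>0$ for $t>0$, and $\psi$ is regularly varying at zero with index $-\kappa<0$.

Every Gaussian measure satisfies (H1), and (H1) implies $E\|\mathcal X\|^2<\infty$ (Borell, 1974). By dominated convergence, $E\min_{i\le n_0}\|\mathcal X_i-x\|^2\to0$. The errors selected in the pilot sample are independent $N_q(0,V)$ vectors. Hence, uniformly on $\mathcal F$,
$$E|\tilde r-r(x)|^2\to0,\qquad E|\hat\theta-\theta|^2\to0.\tag{3}$$

Limits are taken as $\delta\to0$ unless stated otherwise. Put
$$h=(\delta/L_1)^{1/b_1},\qquad D=\kappa\psi(h),\qquad \Delta=h/D,\qquad a=b_1\delta/D.$$
Then $D=h^{-\kappa+o(1)}$ and
$$\frac{L_l\Delta^{b_l}}a=\frac{L_l}{b_1L_1}h^{b_l-b_1}D^{1-b_l}=h^{(1+\kappa)(b_l-b^*)+o(1)},\qquad b^*=\frac{b_1+\kappa}{1+\kappa}.\tag{4}$$

**(H3)** The limits $\ell_l=\lim L_l\Delta^{b_l}/a\in[0,\infty]$ exist for $l=1,\dots,q$.

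By (4), $\ell_l=0$ if $b_l>b^*$, $\ell_l=\infty$ if $b_l<b^*$, and $\ell_l=L_l/L_1$ if $b_l=b_1=1$. So (H3) is a restriction only when $b_l=b^*<1$, and it then holds if $\psi(t)\sim ct^{-\kappa}$.

Let $\mathcal U$ be the set of $u\in L^2(\mathbb R,e^{-s}ds;\mathbb R^q)$ such that
$$u_1(s)\ge s,\qquad |u_l(s)-u_l(s')|\le\ell_l|s-s'|^{b_l}\ \text{ whenever }\ell_l<\infty.$$
This set is closed and convex and contains $(s_+,0,\dots,0)$. So the minimum
$$J=\min_{u\in\mathcal U}\int_{\mathbb R}Q(u(s))e^{-s}ds$$
is attained, and it is positive.

Finally, put $\nu=\mu/\phi(h)$ and
$$s(y)=\frac{h-\|y-x\|}{\Delta},\qquad \zeta(y)=\frac{\delta-L_1\|y-x\|^{b_1}}a=\frac D{b_1}\Big\{1-\Big(1-\frac{s(y)}D\Big)^{b_1}\Big\}.$$
The function $\zeta$ has the sign of $s$, is at most $s/b_1$ where $s\ge0$, and equals $s+o(1)$ uniformly where $s$ is bounded.

**Result B1.** *Under (H1) and (H2), $\log\{\phi(h+z\Delta)/\phi(h)\}\sim z$ uniformly for $|z|=o(D)$. For small $\delta$, $\nu(s\ge z)\le e^{-z/2}$ for all $z\ge0$. Consequently*
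$$\int k(s(y))\,d\nu\to\int k(s)e^{-s}ds$$
*for every continuous $k$ of polynomial growth that vanishes near $-\infty$.*

Indeed, (H1) makes $\psi$ convex, so the monotone density theorem (Bingham et al., 1987) gives $-t\psi'(t)\sim\kappa\psi(t)$ for the one-sided derivatives. Integration gives the first claim, and convexity gives the second.

We also need some facts about a centred Gaussian $\mu$ with Cameron–Martin space $(H,|\cdot|_H)$; see Bogachev (1998) for background. Given a subspace $H_0\subset H$ with orthonormal basis $e_1,\dots,e_m$, write
$$y=Py+Z,\qquad Py=\sum_{j\le m}\xi_je_j.$$
Under $\mu$, the vector $\xi$ is standard normal and independent of $Z$.

**Result B2.** *Let $\mu$ be centred Gaussian and satisfy (H2). Let $\pi$ be a probability measure with barycentre $\bar y$, whose density with respect to $\mu$ is log-concave and at most $e^c$.*

*(a) There are subspaces $H_0$ of dimension at most $m$ with $\int\|Z\|^2d\mu\le m^{-2/\kappa+o(1)}$ as $m\to\infty$. Enlarging $H_0$ does not increase this integral.*

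*(b) $\bar y\in H$ and $|\bar y|_H^2\le2c$.*

*(c) $\operatorname{Var}_\pi f(\xi)\le\int|\nabla f|^2d\pi$ for smooth $f$. In particular $\int|\xi|^2d\pi\le m+2c$.*

*(d) If $\bar y\in H_0$, then $\int\|Z\|\,d\pi\le\int\|Z\|\,d\mu$.*

For (a), Li and Linde (1999) prove that $-\log\mu(B(0,t))=O(t^{-\kappa'})$ implies a root mean square error $O(m^{-1/\kappa'}\log m)$ for the best approximation of rank $m$. This applies to every $\kappa'>\kappa$, because $\mu(B(0,t))\ge\phi(t)$ by Anderson's inequality. Monotonicity in $H_0$ is Jensen's inequality.

For (b), every continuous linear functional $f$ satisfies $f(\bar y)\le\log\int e^fd\pi\le c+\frac12\operatorname{Var}_\mu f$; now optimise over multiples of $f$.

Finite-dimensional marginals of $\pi$ have log-concave densities with respect to the standard normal law. Thus (c) is the inequality of Brascamp and Lieb (1976). Hargé (2004) proves that such a marginal, once centred, gives every convex function a mean no larger than its standard normal mean. Apply this to the norms of the partial sums of $Z$, and use Fatou's lemma, to obtain (d).

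In the Gaussian case, $x'$ denotes the barycentre of $\mu$ conditioned on $B(x,h/\log D)$. By (b),
$$\|x'-x\|=o(h),\qquad |x'|_H^2\le D^{1+o(1)}.\tag{5}$$

**Theorem 3.1** *Assume (H1)–(H3), and assume that either*

*(i) $b_l\ne b^*$ for every $l\ge2$, or*

*(ii) $\mu$ is Gaussian.*

*Then*
$$N(\delta)\sim n^*:=\frac{2D}{e\,J\,b_1\delta^2\phi(h)},\qquad G=\frac{V_{11}J}2.$$
*In case (i), $J=2/V_{1|S}$ with $S=\{l\ge2:b_l>b^*\}$, so that $G=V_{11}/V_{1|S}$.*

**Proof** In case (i), a component $u_l$ with $l\in S$ is constant and hence zero, while the other components with $l\ge2$ are unrestricted. Minimising $Q(u)$ over the latter gives $u_1^2/V_{1|S}$. Hence
$$\int Q(u)e^{-s}ds\ge\frac2{V_{1|S}}\quad\text{whenever }u_S=0\text{ and }u_1(s)\ge s,\tag{6}$$
with equality for a member of $\mathcal U$ with $u_1=s_+$. This identifies $J$. The case $q=1$ gives $N_0$, so it remains to prove $N(\delta)\sim n^*$. We deduce this from Lemmas 3.2 and 3.3 below.

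Let $B=B(x,2h)$ and
$$I(z)=\inf\Big\{a^{-2}\int_BQ(r)\,d\nu:\ r\in\mathcal F,\ r_1(x)\ge\delta+za\Big\}.$$
Replacing $\delta$ by $\delta+za$ changes $h$ to $h+(z+o(1))\Delta$. It therefore multiplies $\phi(h)$ by $e^z+o(1)$ and $a$ by $1+o(1)$. The two lemmas then give $I(z)\to Je^z$. The convergence is locally uniform, because $I$ is convex.

*Lower bound.* Lemma 3.2, applied at $\delta+a$, gives $r\in\mathcal F$ with $r_1(x)=\delta+a$ and
$$\int Q(r)\,d\mu\le(eJ+o(1))a^2\phi(h)=(2+o(1))\frac a{\delta n^*}.$$
Put equal prior mass on $r$ and $-r$, and condition on the covariates. Let $\tau^2=\sum_{i\le n}Q(r(\mathcal X_i))$. The likelihood ratios with respect to the zero operator are $\exp(\pm\tau\xi-\tau^2/2)$, with $\xi$ standard normal under that operator. The conditional Bayes risk is therefore
$$(\delta+a)^2\{1-e^{-\tau^2/2}E[\sinh(\tau\xi)\tanh(\tau\xi)]\}\ge(\delta+a)^2(1-\tau^2).$$
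Here we used $|\tanh v|\le|v|$ and $E[\tau\xi\sinh(\tau\xi)]=\tau^2e^{\tau^2/2}$. Averaging over the covariates gives, for fixed $\gamma>0$ and $n\le(1-\gamma)n^*$,
$$R_n\ge\delta^2+(2\gamma+o(1))a\delta>\delta^2.$$

*Upper bound.* Maximise over $\mathcal F$ the concave functional
$$\frac{r_1(x)-\delta}a-\frac1{eJa^2}\int_BQ(r)\,d\nu.$$
Its supremum is that of the concave function $z-I(z)/(eJ)$. This function converges to $z-e^{z-1}$, whose unique maximum is at $z=1$.

For small $\delta$, a maximising sequence thus has $r_1(x)$ and $\int_BQ(r)d\nu$ bounded. It is equicontinuous, hence bounded on $B$, and has a pointwise convergent subsequence. By dominated convergence a maximiser $r^*$ exists, and
$$r_1^*(x)=\delta+a+o(a),\qquad \int_BQ(r^*)\,d\nu\sim eJa^2.$$
Take
$$w=\frac2{eJa\,\phi(h)}V^{-1}r^*\,\mathbf 1_B.$$
The first-order condition at $r^*$ states that, for every $r\in\mathcal F$,
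$$r_1(x)-\int w^\top r\,d\mu\le r_1^*(x)-\frac2{eJa}\int_BQ(r^*)\,d\nu=\delta-a+o(a).$$
The class $\mathcal F$ is symmetric, so the same bound holds in absolute value. It contains all constants, so $\int w\,d\mu=(1,0,\dots,0)^\top$. Moreover
$$\int w^\top Vw\,d\mu\sim\frac4{eJ\phi(h)}=2a\delta n^*.$$

Given the pilot sample, the estimator (1) has mean $\int w^\top r\,d\mu$. Its variance is at most
$$\frac1{n'}\Big\{\int w^\top Vw\,d\mu+\sup_B|r-\tilde r|^2\int|w|^2d\mu\Big\}.$$
By (3), for $n=\lceil(1+\gamma)n^*\rceil$ and uniformly on $\mathcal F$,
$$E(\hat r_w-r_1(x))^2\le\delta^2-2a\delta+\frac{2a\delta}{1+\gamma}+o(a\delta)<\delta^2.\qquad\square$$

**Lemma 3.2** *Under (H1)–(H3), for small $\delta$ there is $r\in\mathcal F$ with $r_1(x)=\delta$, $|r(x)|\le2\delta$ and $\int Q(r)\,d\nu\le(J+o(1))a^2$.*

**Proof** Let $u\in\mathcal U$ attain $J$. We approximate each $u_l$ in $L^2(e^{-s}ds)$ by a bounded function $v_l$ that vanishes near $-\infty$.

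- If $\ell_l=0$, then $u_l=0$, and we take $v_l=0$.
- If $\ell_l=\infty$, we take $v_l$ smooth with compact support.
- If $0<\ell_l<\infty$, uniform continuity and integrability give $u_l(s)\to0$ as $s\to-\infty$. For small $\eta>0$ we take $v_l=(1-\eta)\operatorname{sign}(u_l)\min\{(|u_l|-\eta)_+,1/\eta\}$.

In the last two cases the $b_l$-Hölder constant of $v_l$ is strictly less than $\ell_l$. Define
$$r(y)=a\big(\max\{\zeta(y),v_1(s(y))\},\ v_2(s(y)),\dots,v_q(s(y))\big).$$
The function $s(y)$ is $1/\Delta$-Lipschitz, and $a\zeta$ satisfies the Hölder condition required of $r_1$. So (H3) gives $r\in\mathcal F$ for small $\delta$. Since $a=o(\delta)$, we also have $r_1(x)=\delta$ and $|r(x)|\le2\delta$.

By Result B1 and the properties of $\zeta$,
$$a^{-2}\int Q(r)\,d\nu\to\int Q\big(\max\{s,v_1\},v_2,\dots,v_q\big)e^{-s}ds.$$
As $u_1\ge s$, we have $|\max\{s,v_1\}-u_1|\le|v_1-u_1|$. The limit can therefore be made arbitrarily close to $J$. $\square$

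**Lemma 3.3** *Under the assumptions of Theorem 3.1, uniformly over $r\in\mathcal F$ with $r_1(x)\ge\delta$,*
$$\int_{B(x,3h/2)}Q(r)\,d\nu\ge(J-o(1))a^2.$$

**Proof** Take a sequence $\delta\to0$ and corresponding operators $r$. Put $f=r/a$, and suppose that $\int_{B(x,3h/2)}Q(f)\,d\nu\to J'<\infty$. We must show that $J'\ge J$.

By the Cauchy–Schwarz inequality, Result B1 and a diagonal argument, there are a subsequence and $u\in L^2(e^{-s}ds;\mathbb R^q)$ with
$$\int k(s(y))f(y)\,d\nu\to\int k(s)u(s)e^{-s}ds\qquad(k\in C_c(\mathbb R)).\tag{7}$$
Integrating $Q(f)\ge2k^\top V^{-1}f-Q(k)$ for vector-valued $k$, and then letting $k$ approach $u$, gives $\int Q(u)e^{-s}ds\le J'$. Since $f_1\ge\zeta$, we also have $u_1(s)\ge s$ almost everywhere.

*Case (i).* By (6), it suffices to prove $u_l=0$ for $l\in S$. Fix $K,\gamma>0$ and let
$$A=\{y\in B(x,h+K\Delta):|f_l(y)|\ge\gamma\}.$$
Suppose that $\nu(A)\ge c>0$ along a subsequence. For a fixed $C>0$ put $\eta=C/D$, and let $A'$ be the closed $4C\Delta$-neighbourhood of $A$. It contains $(1-\eta)A+\eta B(x,2h)$. By (H1), inner regularity and (H2),
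$$\nu(A')\ge\nu(A)^{1-\eta}\Big(\frac{\phi(2h)}{\phi(h)}\Big)^{\eta}\ge(c+o(1))\exp\Big\{\frac{C(1-2^{-\kappa})}\kappa\Big\}.$$
On the other hand $A'\subset B(x,3h/2)$, and $\ell_l=0$ gives $|f_l|\ge\gamma/2$ on $A'$ for small $\delta$. For large $C$ this contradicts the boundedness of $\int_{B(x,3h/2)}f_l^2d\nu$.

Hence $f_l\to0$ in $\nu$-measure on $B(x,h+K\Delta)$. By the $L^2$ bound, the convergence also holds in $L^1$. Now (7) gives $u_l=0$.

*Case (ii).* We show that $u\in\mathcal U$. Let $\ell_l<\infty$ and $\tau>0$, and let $k\in C_c(\mathbb R)$ be nonnegative with support in $(-K,\infty)$. Take $A$ and $T_\tau$ from Lemma 3.4 below.

The set $T_\tau A$ lies in $B(x,h+(K+\tau+o(1))\Delta)$, and $\nu(T_\tau A)\to e^{K+\tau}$. By Result B1, it covers that ball up to $\nu$-measure $o(1)$. The $L^2$ bound on $f$ and a change of variables give
$$e^{-\tau}\int k(s(y)+\tau)f_l(y)\,d\nu=\int_Ak(s(y))f_l(T_\tau y)\,d\nu+o(1).$$
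On $A$ we have $|f_l(T_\tau y)-f_l(y)|\le\ell_l\tau^{b_l}+o(1)$. Passing to the limit with (7),
$$\Big|\int k(s)\{u_l(s-\tau)-u_l(s)\}e^{-s}ds\Big|\le\ell_l\tau^{b_l}\int k(s)e^{-s}ds.$$
Since $k$ and $\tau$ are arbitrary, $u_l$ has a version with the required Hölder constant. Thus $u\in\mathcal U$ and $J'\ge J$. $\square$

**Lemma 3.4** *Let $\mu$ be Gaussian and satisfy (H2), and fix $K>0$. There are sets $A\subset B(x,h+K\Delta)$ with $\nu(A)\to e^K$ and the following property. For each fixed $\tau\in\mathbb R$ there are an invertible measurable map $T_\tau$ and a function $j_\tau$ with $\int f\,d\mu=\int f(T_\tau y)j_\tau(y)\,d\mu$ for all $f\ge0$, such that uniformly on $A$*
$$\|T_\tau y-y\|=(|\tau|+o(1))\Delta,\qquad s(T_\tau y)=s(y)-\tau+o(1),\qquad j_\tau(y)=e^\tau+o(1).$$

**Proof** By translation, assume that $\mu$ is centred. We dilate at most about $D^{3/2}$ coordinates. These are enough to make the motion radial, and few enough to keep the Jacobian nearly constant.

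Let $\pi$ be $\mu$ conditioned on $B(x,h+K\Delta)$, with barycentre $\bar y$. Take the subspace of Result B2(a) of dimension at most $D^{3/2}$, and add $\bar y$ and $x'$ to it. Let $m$ be the resulting dimension and $\alpha\in\mathbb R^m$ the coordinate vector of $x'$. Result B2 and (5) give
$$\int\|Z\|\,d\pi\le h^{3/2+o(1)},\qquad \int|\xi|^2d\pi+|\alpha|^2=O(D^{3/2}).$$
Put $\Gamma=m-\langle\xi,\xi-\alpha\rangle$ and $\bar\Gamma=\int\Gamma\,d\pi$. By Result B2(c),
$$\operatorname{Var}_\pi\Gamma\le\int|2\xi-\alpha|^2d\pi=O(D^{3/2}).$$
By Markov's inequality and Result B1, we can choose $A\subset B(x,h+K\Delta)$ with $\pi(A)\to1$ on which, uniformly,
$$\|Z\|=o(h),\qquad |\xi-\alpha|^2=o(D^2),\qquad \Gamma-\bar\Gamma=o(D),\qquad \|y-x\|\sim h.$$

Define $T_\tau y=y+(\tau/D)(Py-x')$. On $A$ we have $\|Py-x'-(y-x)\|=o(h)$, which gives the first two assertions.

The map $T_\tau$ fixes $Z$ and multiplies $\xi-\alpha$ by $1+\tau/D$. The change of variables formula in $\mathbb R^m$ gives, on $A$,
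$$\log j_\tau=m\log\Big(1+\frac\tau D\Big)-\frac\tau D\langle\xi,\xi-\alpha\rangle-\frac{\tau^2|\xi-\alpha|^2}{2D^2}=\frac{\tau\bar\Gamma}D+o(1).$$
Since $T_\tau A\subset B(x,h+(K+\tau+o(1))\Delta)$, Result B1 yields
$$e^{K+\tau\bar\Gamma/D+o(1)}=\nu(T_\tau A)\le e^{K+\tau+o(1)}.$$
Taking $\tau=1$ and $\tau=-1$ shows that $\bar\Gamma/D\to1$, which gives the last assertion. $\square$

The proof of Theorem 3.1 is complete. We next express the gain in terms of risk.

**Corollary 3.5** *Under the assumptions of Theorem 3.1, as $n\to\infty$,*
$$\frac{R_n}{R_n^0}=1-\frac{2b_1\log G+o(1)}{\kappa\log n}.$$

**Proof** Theorem 3.1 and Result B1 give $N_0(\delta+za)\sim e^{-z}N_0(\delta)$. Take $\delta=(R_n^0)^{1/2}$. Then $N_0(\delta)\le n<N_0(\delta-\gamma a)$ for every $\gamma>0$ and large $n$. Hence $n\sim N_0(\delta)$ and $D\sim\kappa\log n$.

It follows that $N(\delta+za)\sim ne^{-z}/G$. This is eventually below $n$ if $z>-\log G$, and above $n$ if $z<-\log G$. So $R_n^{1/2}=\delta-a(\log G+o(1))$, and $a/\delta=b_1/D$ gives the result. $\square$

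When all responses are Lipschitz, they all lie on the threshold $b^*=1$. The answer then depends neither on $\kappa$ nor on the norm.

**Theorem 3.6** *Let $\mu$ be Gaussian and satisfy (H2), and let $b_1=\dots=b_q=1$.*

*(i) $G=1$ if and only if $|V_{l1}|/V_{11}\le L_l/L_1$ for every $l$.*

*(ii) Let $q=2$, let $\rho$ be the correlation of the errors, and put $\beta=(L_2/\sqrt{V_{22}})/(L_1/\sqrt{V_{11}})$. If $\beta\ge|\rho|$, then $G=1$. If $\beta<|\rho|$, then, with $p=\beta|\rho|$,*
$$\log G=p\log\frac p{\rho^2}+(1-p)\log\frac{1-p}{1-\rho^2}.$$

**Proof** (i) We have $Q(u)\ge u_1^2/V_{11}$, with equality only if $u_l=u_1V_{l1}/V_{11}$ for all $l$. The minimum $J$ is attained. So $J=2/V_{11}$ exactly when the function with components $s_+V_{l1}/V_{11}$ lies in $\mathcal U$. As $\ell_l=L_l/L_1$, this is the stated condition.

(ii) The first assertion follows from (i). Let $\beta<|\rho|$, so that $0<p<\rho^2$. Put $v=u_2V_{12}/V_{22}$. The restriction on $u_2$ says that $v$ is $p$-Lipschitz, and
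$$V_{11}Q(u)=\frac{v^2}{\rho^2}+\frac{(u_1-v)^2}{1-\rho^2}\ge c_s(v):=\frac{v^2}{\rho^2}+\frac{(s-v)_+^2}{1-\rho^2}.$$
Equality holds for $u_1=\max\{s,v\}$, which is admissible. The function $c_s$ is convex, with its minimum at $\rho^2s_+$.

Since $p<\rho^2$, the equation $v(s)=\rho^2s$ has a unique root. Let $s_0$ be the positive part of this root, and put
$$\bar v(s)=\{\rho^2s_0+p(s-s_0)\}_+.$$
For $s\ge s_0$ we have $v(s)\le\bar v(s)\le\rho^2s$. For $s<s_0$, either $s\le0$ and $\bar v(s)=0$, or $v(s)\ge\bar v(s)\ge\rho^2s_+$. In every case $c_s(v(s))\ge c_s(\bar v(s))$.

We may therefore restrict attention to $v(s)=p(s+z)_+$ with $z\ge0$. Integration gives
$$G=\min_{z\ge0}\Big\{p\cdot\frac{p\,e^z}{\rho^2}+(1-p)\cdot\frac{(1-p)\,e^{-pz/(1-p)}}{1-\rho^2}\Big\}.$$
By the weighted arithmetic–geometric mean inequality, the expression in braces is at least $(p/\rho^2)^p\{(1-p)/(1-\rho^2)\}^{1-p}$. Equality holds when
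$$e^{z/(1-p)}=\frac{\rho^2(1-p)}{p(1-\rho^2)},$$
and the right side exceeds one. $\square$

The weights in the proof of Theorem 3.1 depend on $\mu$ and $V$. The estimator (2) uses $\mu$ only through its two bandwidths and the set $S$, and it estimates $V$ from the data.

**Theorem 3.7** *Let $\mu$ be Gaussian and satisfy (H2), let the seminorm be Hilbertian, and let $b_l\ne b^*$ for $l\ge2$. Take*
$$S=\{l\ge2:b_l>b^*\},\qquad t=h+\Delta,\qquad g=h+\Delta\log D.$$
*For every $\gamma>0$, with $n=\lceil(1+\gamma)n^*\rceil$ and $\delta$ small enough,*
$$\sup_{r\in\mathcal F,\ |r(x)|\le M}E(\hat r_{t,g}-r_1(x))^2\le\delta^2.$$
*No estimator achieves this bound with $n\le(1-\gamma)n^*$.*

**Proof** The last assertion holds because the alternatives in the proof of Theorem 3.1 satisfy $|r(x)|\le M$.

For $t\le\varrho\le g$ and $p=1,2,3$, let
$$K_{p,\varrho}(y)=(\varrho^2-\|y-x\|^2)_+^p,\qquad W_p=\int K_{p,\varrho}\,d\mu,\qquad \pi_{p,\varrho}=K_{p,\varrho}\,\mu/W_p.$$
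We write $\pi f$ for $\int f\,d\pi$. Result B1, applied at radius $\varrho$, gives uniformly
$$W_p\sim p!\,(2h\Delta)^p\phi(\varrho).\tag{8}$$

*Bias.* Under $\pi_{1,t}$, the variable $s+1$ converges, together with its mean, to the law with density $ve^{-v}$ on $(0,\infty)$. Thus $\pi_{1,t}\zeta\to1$, and
$$|\pi_{1,t}r_1-r_1(x)|\le\delta-a\,\pi_{1,t}\zeta=\delta-a+o(a).$$
By Lemma 3.8 below and Kantorovich duality, $\pi_{1,t}$ and $\pi_{1,g}$ can be coupled at mean distance at most $\Delta D^{o(1)}$. Jensen's inequality and (4) give, for $l\in S$,
$$|\pi_{1,t}r_l-\pi_{1,g}r_l|\le L_l(\Delta D^{o(1)})^{b_l}=o(a).$$

*Random weights.* Put $k_\varrho=n\phi(\varrho)$. Then $k_t\sim(1+\gamma)V_{1|S}/(a\delta)$ and $k_g/k_t\to\infty$.

For $\varrho\in\{t,g\}$ let $\Sigma=\sum_iK_{1,\varrho}(\mathcal X_i)/(n'W_1)$. By (8), $\Sigma$ has mean one and variance $O(1/k_\varrho)$. The Chernoff bound for nonnegative summands gives $P(\Sigma<1-\eta)\le e^{-c\eta^2k_\varrho}$. Using (8) again,
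$$E\sum_i\omega_i(\varrho)^2\le\frac{2+o(1)}{k_\varrho}.\tag{9}$$

For $l\in\{1\}\cup S$, put $U=\sum_i\omega_i(\varrho)r_l(\mathcal X_i)-\pi_{1,\varrho}r_l$. The oscillation of $r_l$ on $B(x,g)$ is $O(\delta)$. So on $\{\Sigma\ge1/2\}$,
$$U=\frac{\Sigma'}\Sigma=\Sigma'+\frac{\Sigma'(1-\Sigma)}\Sigma,$$
where $\Sigma'$ is a centred sum with variance $O(\delta^2/k_\varrho)$. On the complement, whose probability is exponentially small in $k_\varrho$, the variable $U$ is bounded. Hence
$$EU=O(\delta/k_\varrho),\qquad EU^2=O(\delta^2/k_\varrho).$$
Since $\hat\theta$ is bounded and independent of these terms, they contribute $o(a\delta)$ to the risk, including their cross products with the bias.

*Noise.* The remaining part of the error is
$$\sum_i\omega_i(t)(\varepsilon_{i1}-\hat\theta^\top\varepsilon_{iS})+\sum_i\omega_i(g)\,\hat\theta^\top\varepsilon_{iS}.$$
It is centred given the covariates and the pilot sample. By (3) and (9), its second moment is at most
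$$\frac{(2+o(1))V_{1|S}}{k_t}=\frac{(2+o(1))a\delta}{1+\gamma}.$$
The total risk is at most $\delta^2-2a\delta+2a\delta/(1+\gamma)+o(a\delta)<\delta^2$. $\square$

**Lemma 3.8** *Under the assumptions of Theorem 3.7, $|\pi_{1,t}f-\pi_{1,g}f|\le\Delta D^{o(1)}$ uniformly over all 1-Lipschitz functions $f$.*

**Proof** We may assume that $\mu$ is centred and that $F$ is its support, a Hilbert space. Let $\lambda_1\ge\lambda_2\ge\dots>0$ be the covariance eigenvalues. By approximation, take $f$ smooth and depending on finitely many principal components.

Fix $\eta>0$, and let $P$ project on the first $m=\lceil D^{1+\eta}\rceil$ eigenvectors. Principal components minimise the mean square error of approximation. So Result B2(a), at ranks $m$ and $\lfloor m/2\rfloor$, gives
$$\sum_{j>m}\lambda_j+m\lambda_{m+1}=o(h^2).\tag{10}$$

Fix $\varrho\in[t,g]$ and drop it from the notation. By (8), the measures $\pi_1$ and $\pi_2$ satisfy the conditions of Result B2 with $c=O(D)$.

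The Hessian of $-\log K_p$ on the ball is at least $2p/K_1$ times the identity. The Brascamp–Lieb inequality bounds the variance of a function by the mean of the inverse Hessian form of its gradient. Apply it to finite truncations and pass to the limit. For $p=1,2$, and $v$ smooth and depending on finitely many components, this gives
$$\operatorname{Var}_{\pi_p}v\le\frac{W_{p+1}}{2pW_p}\sup_{B(x,\varrho)}\|\nabla v\|^2=O(h\Delta)\sup_{B(x,\varrho)}\|\nabla v\|^2.\tag{11}$$

Let $\alpha$ be the coordinate vector of $Px'$, and put
$$\Gamma=m-\langle\xi,\xi-\alpha\rangle,\qquad \Theta(y)=\langle P(y-x'),y-x\rangle.$$
Result B2(c) and (5) give $\operatorname{Var}_{\pi_2}\Gamma=O(m)$. The gradient of $\Theta$ is $O(h)$ on the ball.

If $\bar y$ is the barycentre of $\pi_1$, then Result B2(b), (c), together with (5) and (10), gives
$$\pi_1\|(I-P)(y-x)\|^2\le\sum_{j>m}\lambda_j+\big(\lambda_{m+1}^{1/2}|\bar y-x'|_H+\|x'-x\|\big)^2=o(h^2).$$
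Since $\pi_1\|y-x\|^2\sim h^2$, it follows that $\pi_1\Theta\sim h^2$.

Subtract a constant from $f$ so that $\pi_2f=0$. Gaussian integration by parts of $fK_2$ along the vector field $P(y-x')$ gives
$$4W_1\,\pi_1(f\Theta)=W_2\big\{\pi_2\langle P(y-x'),\nabla f\rangle+\operatorname{Cov}_{\pi_2}(\Gamma,f)\big\}.$$
By (11), the expression in braces is $O(h+\sqrt{mh\Delta})=O(hD^{\eta/2})$, and $\operatorname{Cov}_{\pi_1}(f,\Theta)=O(h^2\Delta)$. Using $W_2/W_1=O(h\Delta)$ and dividing by $\pi_1\Theta$, we obtain
$$|\pi_1f-\pi_2f|=O(\Delta D^{\eta/2}).\tag{12}$$
This bound is uniform in $\varrho$ and is unaffected by adding a constant to $f$. Finally,
$$\frac\partial{\partial\varrho}\pi_{2,\varrho}f=4\varrho\,\frac{W_1}{W_2}(\pi_1f-\pi_2f)=O(D^{\eta/2}).$$
Integrating from $t$ to $g$ and using (12) at both ends gives the bound $O(\Delta D^{\eta/2}\log D)$. Since $\eta$ is arbitrary, the lemma follows. $\square$

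## 4 Numerical examples

The values in this section are evaluations of the limiting formulae. They are not simulation results.

**Example 1.** Take the $L^2[0,1]$ distance and a point $x$ in the Cameron–Martin space of the covariate. For $j$ times integrated Brownian motion, (H2) holds with $\kappa=2/(2j+1)$; see Li and Shao (2001). Let $b_1=1/2$, $b_2=3/4$ and $\rho=0.9$.

Table 1: Threshold and gain for three covariates.

| Covariate | $\kappa$ | $b^*$ | $G$ |
|---|---|---|---|
| Brownian motion | 2 | 5/6 | 1 |
| Integrated once | 2/3 | 7/10 | 5.26 |
| Integrated twice | 2/5 | 9/14 | 5.26 |

The same second response is useless for the roughest covariate, and saves 81% of the sample for the other two. The semi-metric matters in the same way. For twice integrated Brownian motion with the semi-metric based on second derivatives, $\kappa=2$ and the gain disappears.

**Example 2.** Table 2 evaluates Theorem 3.6(ii). It applies to every Gaussian covariate satisfying (H2).

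Table 2: The gain $G$ for two Lipschitz responses.

| $\lvert\rho\rvert$ | $\beta\to0$ | $\beta=0.25$ | $\beta=0.5$ | $\beta=0.75$ | $\beta\ge1$ |
|---|---|---|---|---|---|
| 0.5 | 1.33 | 1.05 | 1 | 1 | 1 |
| 0.9 | 5.26 | 2.23 | 1.38 | 1.05 | 1 |
| 0.99 | 50.25 | 10.95 | 3.65 | 1.57 | 1 |

Two responses with the same Lipschitz constant relative to their noise ($\beta=1$) do not help each other, however strong the correlation. When $G>1$, Corollary 3.5 shows that the relative fall in minimax risk is only of order $1/\log n$. A small change in error can therefore correspond to a large saving of data.

## 5 Conclusion

For pointwise estimation with a log-concave functional covariate satisfying (H2), the value of a correlated response is governed by the threshold $(b_1+\kappa)/(1+\kappa)$. Off the threshold, a response contributes either its whole error as a control variate or nothing. On the threshold, for Gaussian covariates satisfying (H3), the gain solves a variational problem on the line, which has a closed form for two Lipschitz responses.

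The results take the smoothness class as given, and they do not cover exponents above one, integrated risk, or $\kappa=0$. Two further questions remain open. One is the gain at the threshold for non-Gaussian covariates. The other is whether the gain in Theorem 3.6 can be attained without knowing the law of the covariate.
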